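\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\RSS}{\mathrm{RSS}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sharp signal thresholds for Bayesian Variable Selection with conjugate priors in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact recovery of the active covariates in a Generalized Linear Model (GLM) requires the smallest active coefficient $\bmin$ to be large enough. We determine how large, up to constants and in the worst case over bounded well-conditioned designs, for the conjugate posterior of Filippozzi, Urteaga and Agostinelli. Let $n$ be the sample size, $p\ge n$ the number of covariates, $s$ the number of active ones and $m$ the largest model size allowed.

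Under the original Beta--Bernoulli prior, with $m\log n=o(\log p)$ and $m^3\log p=o(n)$, the threshold for $\bmin$ is $\sqrt{m\log p/n}$. It depends on the cap $m$ even when $s=1$.

When the prior inclusion odds are tuned, the responses need only a correct mean and a bounded moment of some order $q>1$. Under explicit growth conditions, the threshold for Gaussian or symmetric conjugate priors is
\[
(\log p/n)^{1-1/\min(q,2)}+\sqrt s\,n^{1/q-1}.
\]
No procedure avoids the first term, and no tuning of the posterior avoids the second. Asymmetric conjugate priors add at most $\sqrt{s\log n/n}$, and this cost does occur in Poisson regression.
\end{abstract}

\section{Introduction}

A posterior distribution over subsets of covariates is useful for selection only if it can find the subset that generated the data. In a high-dimensional Generalized Linear Model (GLM), this depends on the size of the active coefficients, on the tails of the responses, and on how much the prior charges for each covariate.

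\citet{FUA} proposed a hierarchical GLM that combines Beta--Bernoulli inclusion indicators with the conjugate prior of \citet{CI}. Their Theorem~1 states that the posterior probability of the true model tends to one for $\varpi$-subexponential families with $\varpi>1/2$. Three questions remain after this result and the sharpest results for other priors \citep{LCM,LL}: ($i$) how much signal is needed under a prior whose inclusion odds are as large as $1/p$; ($ii$) whether exponential-type tails are needed at all; and ($iii$) whether conjugacy has a statistical cost.

We answer these questions with upper and lower bounds of matching order. Our contributions are the following.
\begin{enumerate}
\item \textbf{The threshold for the original prior.} Theorem~\ref{thm:fixed} proves consistency as soon as $n\bmin^2\gtrsim m\log (p\vee n)$, and with less signal when $p$ is polynomial in $n$ and the prior is symmetric. For Poisson regression this improves the signal condition of \citet{FUA} by a power of $n$. The sparse condition number of the design may be any constant, whereas they require it to be below $4$.
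\item \textbf{Consistency with any moment above the first.} Theorem~\ref{thm:tuned} replaces the tail condition by one moment of order $q>1$ and still allows exponentially many covariates. Three moments suffice under the sparsity rates for which \citet{LL} assume a correctly specified likelihood.
\item \textbf{Matching lower bounds.} Theorem~\ref{thm:lower} shows that the factor $m$, both terms due to the noise, and an additional term due to asymmetry of the conjugate prior are all necessary. It also shows that the sub-Gaussian case of the earlier theorem needs a stronger signal condition than the one printed.
\end{enumerate}

Section~\ref{sec:back} discusses earlier work and Section~\ref{sec:model} defines the posterior. Sections~\ref{sec:cons} and~\ref{sec:opt} state the upper and lower bounds. All proofs are in the Supplementary Material.

\section{Background}\label{sec:back}

Many consistency proofs for Bayesian selection in GLMs follow \citet{NSH}, who sum posterior odds separately over over-fitted, large and under-fitted models. With an empirical prior and a fractional likelihood, \citet{LCM} obtain consistency for sub-exponential scores when $s^3\log p=o(n)$. They reach the signal level $n\bmin^2\gtrsim\log p$ under further conditions on the inverse information matrix. The strongest result known to us is that of \citet{LL}. For logistic and Poisson regression with bounded fixed designs and product slabs, they reach this level when
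\begin{equation}\label{eq:LL}
s^2\log p=o(n),\qquad s^3=o(n\log p),
\end{equation}
assuming bounds on the third and fourth moments of sparse combinations of the covariates. Both papers assume a correctly specified likelihood. Both also require the prior on the model size to fall by a power of $p$ at each step, which excludes the prior of \citet{FUA}. On the other hand, they treat unbounded random designs, and \citet{LL} treat noncanonical links and need no cap on the model size. We do not pursue these extensions.

Under moment assumptions, \citet{HJ} study selection with a quasi-posterior and leave the high-dimensional case open. For linear regression, \citet{KKC} give conditions for information criteria in which the admissible $p$ depends on the error tails, and \citet{FFB} show that the Lasso can need a much stronger signal under stable errors. For bounded covariates, Nemirovski's inequality controls the largest marginal score with two moments \citep{DGVW}. Selection, however, depends on scores adjusted for the active covariates, and the adjusted covariates need not be bounded. This is the origin of our term $\sqrt s\,n^{1/q-1}$. The exponent $1-1/\min(q,2)$ is familiar from robust estimation \citep{DLLO,SZF}.

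Our proofs use several classical devices: the truncation of \citet{FN}, the third-derivative condition of \citet{Bach}, and the mixed parametrization of exponential families \citep{BN}. We use the last of these in place of a Laplace approximation.

\section{Covariate Selection with Conjugate Priors}\label{sec:model}

Let $X$ be a fixed $n\times p$ matrix with rows $x_i$ and columns $X_j$. We consider a canonical GLM with known dispersion. After the dispersion is absorbed into the response, the cumulant function $b$ and the hyperparameters, the working log-likelihood is
\[
\ell(\beta)=y^\top X\beta-\sum_{i=1}^n b(x_i^\top\beta).
\]
We set $b=+\infty$ outside its domain and write $\Theta$ for the interior of that domain.

A model is a set $k\subseteq\{1,\dots,p\}$, and $\R^k$ is the space of vectors supported on $k$. An integral over $\R^\emptyset$ is the value at $0$. The inclusion indicators are independent Bernoulli variables with $\mathrm{Beta}(\alpha/p,1)$ success probabilities, so each covariate has prior odds $\alpha/p$. We put $\lambda=\log(p/\alpha)$. Given $k$, the active coefficients have the conjugate density $e^{-U}/Q(k)$, where
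\[
U(\beta)=a_0\sum_{i=1}^n\bigl\{b(x_i^\top\beta)-b(\zeta_i)-\xi_{0i}(x_i^\top\beta-\zeta_i)\bigr\},\qquad Q(k)=\int_{\R^k}e^{-U}.
\]
The hyperparameters are $a_0>0$ and $\xi_{0i}=b'(\zeta_i)$. The additive constant is chosen so that $U\ge0$. Inactive coefficients do not enter the likelihood and integrate out. As in \citet{FUA}, only models of size at most $m$ are compared, and
\begin{equation}\label{eq:post}
\Pi(k\mid y)\ \propto\ \frac{e^{-\lambda|k|}}{Q(k)}\int_{\R^k}e^{\ell(\beta)-U(\beta)}\,d\beta,\qquad |k|\le m .
\end{equation}

\section{Posterior Consistency}\label{sec:cons}

The responses are independent, with means $\mu_i^*=b'(\eta_i^*)$ and $\eta^*=X\beta^*$. They need not follow the exponential family. Let $t$ be the support of $\beta^*$, let $s=|t|$ satisfy $1\le s\le m$, and put $\bmin=\min_{j\in t}|\beta_j^*|$. The design, the coefficients, the hyperparameters and the law of the responses may all change with $n$. Define $L=\log(p\vee n)$ and
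\[
\chi=\begin{cases}0&\text{if $b$ is quadratic or $U$ is even,}\\ s\log n&\text{otherwise.}\end{cases}
\]
Thus $\chi=0$ for linear regression and for logistic regression with $\xi_{0i}=1/2$.

The regularity conditions R1--R3 are stated in Supplementary Material Section~\ref{app:upper} and discussed in Remark~\ref{rem:cond}. They involve a moment order $q>1$ and a curvature constant $K$, with $K=0$ for linear regression. Below, $C_0$ depends only on $b$ and the constants in these conditions, and in Theorem~\ref{thm:fixed} also on $\alpha$.

\begin{theorem}[Consistency under the original prior]\label{thm:fixed}
Fix $\alpha>0$ and assume R1--R3. Suppose that
\[
h:=\log\frac{n}{m^2L}\to\infty,\qquad K^2s^3L=o(nh^2),
\]
and that one of the following holds:
\begin{enumerate}[(i)]
\item the responses follow the exponential family;
\item $q>2$, $\operatorname{Var}(y_i)\le b''(\eta_i^*)$ for all $i$, $L=O(h)$ and $s=o(n^{1-2/q}L)$.
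\end{enumerate}
Then $\Pi(t\mid y)\to1$ in probability whenever
\begin{equation}\label{eq:bm1}
n\bmin^2\ \ge\ C_0\,L\,\min\Bigl\{m,\frac{L+\chi}{h}\Bigr\}.
\end{equation}
\end{theorem}

The condition $L=O(h)$ holds if $p$ is polynomial in $n$ and $m\le n^{1/2-c}$ for some $c>0$. If also $\chi=0$, the right side of \eqref{eq:bm1} is of order $L$.

We next let $\alpha$ depend on $n$. Put $r=\min(q,2)$ and
\[
N_1=n(L/n)^{2-2/r},\qquad N_2=s\,n^{2/q-1}.
\]

\begin{theorem}[Consistency with $q>1$ moments]\label{thm:tuned}
Assume R1--R3, and let $\lambda=\log(p/\alpha)$ satisfy
\[
\lambda\ge C_0N_1,\quad \lambda/N_2\to\infty,\quad m\lambda\le n,\quad K^2m^2\lambda=o(n),\quad K^2s^3=o(n\lambda).
\]
Then $\Pi(t\mid y)\to1$ in probability whenever $n\bmin^2\ge C_0(\lambda+\chi)$.
\end{theorem}

\begin{remark}[Conditions of the theorems]\label{rem:cond}
R1 bounds the $q$-th moments of the errors and the weights $b''(\eta_i^*)$, and requires $|b'''|\le Kb''$ near each $\eta_i^*$. The last requirement holds with $K=1$ for the Bernoulli and Poisson families. The Gamma and inverse Gaussian families are covered if a fixed offset places $0$ in $\Theta$ and the $\eta_i^*$ stay away from the boundary. R2 asks for bounded covariates and bounded sparse eigenvalues. R3 keeps $\xi_0$ away from the boundary of the mean space, limits its conflict with the truth, and requires $a_0$ to be $O(1/n)$ and at least polynomially small.

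These conditions follow C2 of \citet{FUA}. Bounded weights, a local stability condition on the Hessian and the bound $a_0\lesssim1/n$ also enter their proof. A lower bound on $a_0$ cannot be omitted, since by \eqref{eq:gauss} below the empty model wins in linear regression as $a_0\downarrow0$. Their theorem is worded as almost sure convergence, but its proof works with probability tending to one, as ours does.
\end{remark}

\begin{remark}[Comparison with the earlier theorem]
We use the exponents $\varpi,\gamma,\phi$ of conditions C3--C4 in \citet{FUA}, with $\log p\asymp n^\phi$ as in their calculations. Their C4 implies $m\log n=o(L)$, so \eqref{eq:bm1} reads $n\bmin^2\ge C_0mL$.

Let $\varpi\le1$, which includes Poisson regression. Then C4 gives $\gamma<1$, $L^2=o(n^\gamma)$ and $m^2=o(n^{1-\gamma})$. Hence $m^3L=o(n)$ and our growth conditions hold. Their C3 requires
\[
n\bmin^2\gtrsim s\,L^{2/\varpi}n^{1-\gamma},
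\]
which exceeds $mL$ by a power of $n$. In this range $s+\chi=o(L)$, so Theorem~\ref{thm:tuned} lowers the requirement further, to $n\bmin^2\gtrsim L$, with only bounded variances.

For $\varpi=2$, take $\gamma=1$, $\phi=1/2$, $m=\lfloor n^{1/10}\rfloor$ and $a_0=1/n$. The example in Theorem~\ref{thm:lower}(a) then satisfies C1--C4, with the eigenvalue condition read over the candidate models, as it must be when $p>n$. Its posterior is inconsistent. In this case C3 has to be strengthened, and \eqref{eq:bm1} gives the correct order.
\end{remark}

\begin{remark}[How many moments are needed]
For $q\ge2$ we have $N_1=L$. Theorem~\ref{thm:tuned} then allows $\lambda\asymp L$ when $s=o(n^{1-2/q}L)$. For $q=3$ this already follows from \eqref{eq:LL}. So, with $m\asymp s$ and $p\ge n$, three moments suffice throughout the range \eqref{eq:LL}, with no third or fourth moment condition on sparse combinations of covariates.

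The term $\chi$ comes only from the prior. If $\|\beta^*\|=O(1)$ and $U(\beta)$ is replaced by $\|\beta\|^2/2$, then inequality \eqref{eq:PR1} below holds with $\chi=0$. Both theorems therefore hold with $\chi=0$ for a standard Gaussian slab, in every family.
\end{remark}

\section{Optimality of the Signal Conditions}\label{sec:opt}

\begin{theorem}[Lower bounds]\label{thm:lower}
In (a)--(c), let $b(u)=u^2/2$ and $\xi_0=0$. All statements are for large $n$.
\begin{enumerate}[(a)]
\item \emph{The factor $m$.} Fix $\alpha$, let $a_0$ be as in R3, and suppose $m\log n=o(L)$ and $m^3L=o(n)$. There is a Gaussian linear model satisfying R1--R3, with $s=1$ and $n\bmin^2=2mL/25$, for which $\Pi(t\mid y)\to0$ in probability.

\item \emph{The term $N_2$.} Let $p\ge n$, $2\le s<m$ and $mL=o(n)$. There are a design satisfying R2 and a set $t$ of size $s$ with the following property. For each fixed $A\ge1$ there are i.i.d.\ symmetric errors with $q$-th absolute moment $1$, and an event of probability at least $c(A,q)>0$, on which $\Pi(t\mid y)\le1/2$ in both of these cases:
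\begin{itemize}
\item for all $\alpha$ and $a_0$ at once, if $n\|\beta^*\|_\infty^2\le AN_2$;
\item for all $\beta^*$ with support $t$, if $a_0\le1$ and $\lambda+\frac12\log(1+1/a_0)\le AN_2$.
\end{itemize}

\item \emph{The term $N_1$.} Let $p\ge n$ and $mL=o(n)$. There is a design satisfying R2 on which every estimator of $t$ fails with probability at least $1/2$, for some errors satisfying R1 and some $\beta^*$ with $|t|=s$ and $n\bmin^2\ge N_1/10$.

\item \emph{The term $\chi$.} Fix $\nu\in(0,1/4)$. Let $p=n$ and $s$ be powers of two, with $n^\nu\le s\le m\le n^{1/4}$. Let $\xi_{0i}=1$, let $\alpha\le p$, and let $a_0$ be as in R3. There is a Poisson regression satisfying R1--R3, with orthogonal design and $n\bmin^2=c(\nu)s\log n$ for some $c(\nu)>0$, for which $\Pi(t\mid y)\to0$ in probability.
\end{enumerate}
\end{theorem}

Part (a) shows that \eqref{eq:bm1} has the exact order when $m\log n=o(L)$ and $m^3L=o(n)$. Parts (b) and (c) match Theorem~\ref{thm:tuned}. Within its growth conditions, uniform consistency in linear regression requires $n\bmin^2\gtrsim N_1$ and $n\bmin^2/N_2\to\infty$, and these suffice when the first constant is large. The first case of (b) also covers hyperparameters chosen from the data. The second shows that the condition $s=o(n^{1-2/q}L)$ in Theorem~\ref{thm:fixed}(ii) is necessary however strong the signal is.

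\section{Conclusion}

We have identified the signal strength that the conjugate posterior needs for exact selection. Inclusion odds of order $1/p$ can cost a factor equal to the largest model size, and smaller odds remove that factor. Heavy tails add a term that depends on the sparsity but not on $p$. An asymmetric conjugate prior can add $s\log n$.

We do not claim that the growth conditions involving $K$ are optimal, or that \eqref{eq:bm1} is sharp outside the regimes covered by Theorem~\ref{thm:lower}. Unknown dispersion and a data-driven choice of $\lambda$ remain open.

\appendix
\section*{Supplementary Material}

Section~\ref{app:upper} proves the upper bounds and Section~\ref{app:lower} the lower bounds.

\section{Proof of Theorems \ref{thm:fixed} and \ref{thm:tuned}}\label{app:upper}

\paragraph{Preliminaries.}
The positive constants $c,C$ may change from line to line and have the same dependence as $C_0$. Inequalities are asserted for large $n$, uniformly over models. Let $\eps=y-\mu^*$, $w_i=b''(\eta_i^*)$, $W=\operatorname{diag}(w_i)$ and $\|v\|_W^2=v^\top Wv$. A vector is \emph{sparse} if it has at most $m+s$ nonzero entries. For a model $k$ we always write
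\[
J=k\setminus t,\qquad M=t\setminus k,\qquad g=k\cap t,\qquad d=|J|+|M|.
\]
We must show that $\sum_{k\ne t}PR(k,t)\to0$ in probability, where $PR(k,t)=\Pi(k\mid y)/\Pi(t\mid y)$.

\paragraph{Assumptions.}
The cumulant function $b$, with $b''>0$ on $\Theta$, and the constants $B\ge1$, $K\ge0$ and $q>1$ are fixed.
\begin{enumerate}[label=\textbf{R\arabic*}]
\item \emph{On the family and the responses.} We have $0\in\Theta$. For every $i$, the set $\{u:K|u-\eta_i^*|\le1\}$ lies in $\Theta$ and $|b'''|\le Kb''$ on it. Also $w_i\le B$ and $\E|\eps_i|^q\le B$.
\item \emph{On the design.} We have $|x_{ij}|\le B$. Every sparse $\delta$ satisfies $\|X\delta\|_W^2\ge n\|\delta\|^2/B$ and $\|X\delta\|^2\le Bn\|\delta\|^2$.
\item \emph{On the prior.} The $\zeta_i$ lie in a fixed compact subset of $\Theta$, and $n^{-B}\le a_0\le B/n$. Also $\|X_t^\top(\xi_0-\mu^*)\|\le Bn$ and $|\xi_0^\top\eta^*-\sum_ib(\eta_i^*)|\le Bn$.
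\end{enumerate}
The hypotheses of either theorem imply $L\le n$, and hence $N_1\ge L$. By R2, a sparse vector has at most $n$ nonzero entries.

\paragraph{Model subsets.}
For Theorem~\ref{thm:fixed} we split the candidate models $k\ne t$ into three classes, using a constant $C_*\ge1$ chosen below.
\begin{itemize}
\item \emph{Over-fitted models} $\mathcal M_1$: those with $M=\emptyset$.
\item \emph{Large models} $\mathcal M_2$: those with $M\neq\emptyset$ and $h|J|\ge C_*(L+\chi)|M|$.
\item \emph{Under-fitted models} $\mathcal M_3$: all the others.
\end{itemize}

\subsection{Preliminary results}

Let $H=X_t^\top WX_t$ and $\hat u=H^{-1}X_t^\top\eps\in\R^t$. Put $\tilde\eps=\eps-WX\hat u$, so that $X_t^\top\tilde\eps=0$, and define
\[
\mathcal N(\eps)=\max\{\|X^\top\eps\|_\infty,\ \|X^\top\tilde\eps\|_\infty,\ n\|\hat u\|_\infty\}.
\]
The point of the first lemma is that, however large $p$ is, at most $ns$ covariates acquire large entries when adjusted for $X_t$.

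\begin{lemma}[Adjusted scores]\label{lem:score}
Let $\eps_i$ be any independent centered variables with $\E|\eps_i|^q\le C$ and $(\E|\eps_i|^r)^{1/r}\le\sigma\le C$, where $\sigma>0$ may depend on $n$. Then
\[
\|X_t^\top\eps\|=O_P(\sqrt s\,n^{1/r}),\qquad \mathcal N(\eps)\le C\sqrt{\sigma nN_1}+O_P(\sqrt{nN_2}).
\]
\end{lemma}

\begin{proof}
Symmetrization and $r\le2$ give
\[
\E\|X_t^\top\eps\|^r\le2^r\,\E\Bigl(\sum_i\eps_i^2\|x_{i,t}\|^2\Bigr)^{r/2}\le Cs^{r/2}n .
\]
This is the first claim.

\emph{Bounded vectors.} Consider at most $2p$ fixed vectors $v$ with $\|v\|_\infty\le B^4$. Let $\tau=\sigma(n/L)^{1/r}$, $\bar\eps_i=\eps_i1\{|\eps_i|\le\tau\}$ and $Z_i=|\eps_i-\bar\eps_i|$. Then $\sum_i\E\bar\eps_i^2\le\tau^2L$ and $\sum_i\E Z_i\le\tau L$. By Bernstein's inequality and a union bound, $\max_v|v^\top(\bar\eps-\E\bar\eps)|\le C\tau L$ with probability tending to one. The rest of $v^\top\eps$ is at most $C\sum_i(Z_i+\E Z_i)$ in absolute value. Symmetrization gives $\sum_i(Z_i-\E Z_i)=O_P(\sigma n^{1/r})=o_P(\tau L)$. Hence, with probability tending to one,
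\begin{equation}\label{eq:flat}
\max_v|v^\top\eps|\le C\tau L=C\sigma\sqrt{nN_1}.
\end{equation}

\emph{Counting the other vectors.} We have $X_j^\top\tilde\eps=(X_j-v_j)^\top\eps$, where $v_j=X_tH^{-1}X_t^\top WX_j$. For any row $i$ and any set $F$ of $s$ columns, R1 and R2 give
\[
\Bigl(\sum_{j\in F}v_{ij}^2\Bigr)^{1/2}=\|X_F^\top WX_tH^{-1}x_{i,t}\|\le B^4\sqrt s .
\]
Each row therefore has fewer than $s$ indices $j$ with $|v_{ij}|>B^4$. So \eqref{eq:flat} applies to all the $X_j$ and to all but $ns$ of the $v_j$. The exceptional $v_j$, together with the $s$ vectors that give the coordinates of $n\hat u$, form a set of at most $2n^2$ vectors $v=X_ta$ with $\|a\|\le C$. These satisfy $\|v\|^2\le Cn$ and $\|v\|_\infty\le C\sqrt s$.

\emph{The exceptional vectors.} If $q\le2$, the bound $|v^\top\eps|\le C\|X_t^\top\eps\|=O_P(\sqrt{nN_2})$ suffices. If $q>2$, redefine $\bar\eps$ by truncating at $\tau=n^{1/q}$. Then
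\[
\E\|X_t^\top(\eps-\bar\eps+\E\bar\eps)\|^2\le Csn\tau^{2-q}=CnN_2,
\]
which controls the discarded part for all these $v$ at once. By concavity, $x\log(1+\tau)/\tau\le\log(1+x)$ on $[0,\tau]$. Thus $e^{|\theta v_i\bar\eps_i|}\le(1+|\eps_i|)^{(q-2)/2}$ when $|\theta|\le c\log n/(\sqrt s\tau)$. For such $\theta$, the inequality $e^z-1-z\le z^2e^{|z|}/2$ and Cauchy--Schwarz give
\[
\log\E e^{\theta v^\top(\bar\eps-\E\bar\eps)}\le\frac{\theta^2}2\sum_iv_i^2\,\E\bigl\{\eps_i^2(1+|\eps_i|)^{(q-2)/2}\bigr\}\le C\theta^2\sigma n .
\]
Chernoff's bound and a union bound over $2n^2$ vectors now give
\[
\max_v|v^\top(\bar\eps-\E\bar\eps)|\le C\sqrt{\sigma n\log n}+C\sqrt s\,\tau
\]
with probability tending to one. Since $\sqrt s\,\tau=\sqrt{nN_2}$, the proof is complete.
\end{proof}

The next lemma is a standard cone comparison from convex geometry.

\begin{lemma}[Slices]\label{lem:slice}
Let $V:\R^{d_1}\times\R^{d_2}\to[0,\infty]$ be convex. Suppose $V(x_0,z)\le A$ for all $z$ in a cube of side $l$. For every $z_1$ and every $\theta\in(0,1)$,
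\[
\iint e^{-V}\ge(1-\theta)^{d_1}(\theta l)^{d_2}e^{-\theta A}\int e^{-V(x,z_1)}dx .
\]
\end{lemma}

\begin{proof}
The map $(x,z)\mapsto(1-\theta)(x,z_1)+\theta(x_0,z)$ has Jacobian $(1-\theta)^{d_1}\theta^{d_2}$. For $z$ in the cube, the value of $V$ at the image is at most $V(x,z_1)+\theta A$.
\end{proof}

\begin{lemma}[Normalizing constants]\label{lem:Q}
For $|k|\le m$ we have $0<Q(k)<\infty$ and
\[
Q(t)/Q(k)\le(Cm)^{|J|}\exp\{C|M|\log n+C\chi1(M\ne\emptyset)\}.
\]
\end{lemma}

\begin{proof}
Since $0\in\Theta$, we have $U\le Ca_0n\le C$ on a segment of fixed length around $0$ on each coordinate axis. Lemma~\ref{lem:slice} with $\theta=1/(m+1)$ then gives $Q(k'\cup\{j\})\ge Q(k')/(Cm)$ whenever $|k'|<m$. Hence $Q(g)/Q(k)\le(Cm)^{|J|}$. As $Q(\emptyset)=e^{-U(0)}\ge c$, it also follows that $Q(g),Q(t)\ge n^{-Cs}$.

It remains to bound $Q(t)/Q(g)$ when $M\neq\emptyset$. By convexity and the compactness in R3, the $i$-th term in braces in $U$ is at least $c|x_i^\top\beta|-C$. For sparse $\beta$, R2 and R3 therefore give
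\begin{equation}\label{eq:Ulow}
U(\beta)\ge n^{-B-1}\|\beta\|_1-C .
\end{equation}
Thus $Q(k)<\infty$ and $Q(t)\le n^{Cs}$. This settles the case $\chi=s\log n$.

Suppose $U$ is even. Marginals of log-concave functions are log-concave \citep{Pre}, so $z\mapsto\int_{\R^g}e^{-U(x+z)}dx$ is even and log-concave on $\R^M$. Its maximum is its value $Q(g)$ at $0$. By \eqref{eq:Ulow}, the region $\|z\|_\infty>n^{B+3}$ contributes at most $e^{-n^2/2}n^{Cs}\le Q(t)/2$ to $Q(t)$. Hence $Q(t)\le2(2n^{B+3})^{|M|}Q(g)$.

Finally, let $b$ be quadratic. Completing the square shows that $Q(k)$ equals its value for $\zeta=0$ times $\exp(-\min_{\R^k}U)\in[c,1]$. The even case then applies.
\end{proof}

\subsection{Likelihood behavior}\label{app:lik}

Fix deterministic sequences $N$ and $S$ such that
\begin{equation}\label{eq:NS}
L\le N\le n/m,\qquad K^2m^2N=o(n),\qquad s\le S\le sN,\qquad K^2sS^2\le nN .
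\end{equation}
Throughout this subsection we work on the event
\[
\mathcal E=\{\mathcal N(\eps)\le\sqrt{nN},\ \|X_t^\top\eps\|^2\le nS\}.
\]
The constants do not depend on the choice of $N$ and $S$. Choose $R$ with $nR^2/(mN)\to\infty$ and $K^2mR^2\to0$. Define
\begin{gather*}
D_\eta(\Delta)=\sum_i\{b(\eta_i+\Delta_i)-b(\eta_i)-b'(\eta_i)\Delta_i\},\qquad D=D_{\eta^*},\\
\Lambda(\delta)=\ell(\beta^*+\delta)-\ell(\beta^*)=\eps^\top X\delta-D(X\delta),\qquad I(k)=\int_{\R^k}e^{\Lambda(\beta-\beta^*)}d\beta .
\end{gather*}
By R1, $\log b''$ is $K$-Lipschitz on $\{u:K|u-\eta_i^*|\le1\}$. A sparse $\delta$ with $\|\delta\|=O(R)$ has $K\|X\delta\|_\infty\le KB\sqrt{2m}\|\delta\|\to0$. For such $\delta$,
\begin{equation}\label{eq:quad}
D(X\delta)=(\tfrac12+o(1))\|X\delta\|_W^2,\qquad cn\|\delta\|^2\le D(X\delta)\le Cn\|\delta\|^2 .
\end{equation}
Lemmas~\ref{lem:loc}--\ref{lem:curve} apply to every $k$ with $|J|\le m$. This includes the union of any candidate model with $t$.

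\begin{lemma}\label{lem:loc}
(a) The region $\|\beta-\beta^*\|>R$ contributes at most $e^{-cnR^2}I(t)$ to $I(k)$.

(b) For every $z\in\R^M$, $\int_{\R^k}e^{\Lambda(x+z)}dx\le Cn^{3|M|}I(k\cup t)$. In particular, $I(k)\le Cn^{3|M|}I(k\cup t)$.
\end{lemma}

\begin{proof}
For sparse $\delta$ with $\|\delta\|\le R$ we have $\Lambda(\delta)\le\sqrt{2mnN}\|\delta\|-cn\|\delta\|^2$. This is at most $CmN\le Cn$, and at most $-cnR^2$ when $\|\delta\|=R$. As $\Lambda$ is concave and $\Lambda(0)=0$, we get $\Lambda(\delta)\le-cnR\|\delta\|$ for $\|\delta\|\ge R$. The contribution in (a) is therefore at most
\[
e^{-cnR^2/2}\{C\sqrt m/(nR)\}^{|k|}\le e^{-cnR^2/2}.
\]
On the cube $\{\delta\in\R^t:\|\delta\|_\infty\le n^{-2}\}$ we have $\Lambda\ge-C$, so $I(t)\ge cn^{-2s}$. Since $s\log n=o(nR^2)$, part (a) follows.

For (b), apply Lemma~\ref{lem:slice} on $\R^k\times\R^M$ to $V=Cn-\Lambda$, with $x_0=0$, $l=2n^{-2}$ and $\theta=1/(2n)$. The last assertion is the case $z=-\beta_M^*$.
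\end{proof}

In particular, the posterior \eqref{eq:post} is well defined on $\mathcal E$.

\begin{lemma}\label{lem:ball}
There is a constant $C_1$ with the following property. Let $K\|\eta-\eta^*\|_\infty\le1/2$ and $f(v)=\eps^\top Xv-D_\eta(Xv)$. At least half of $\int_{\R^g}e^f$ comes from the ball of radius $\rho_0=C_1\sqrt{S/n}$ centered at $0$.
\end{lemma}

\begin{proof}
We may assume $g\ne\emptyset$. Since $\rho_0\le R$, we have $D_\eta(Xv)\asymp n\|v\|^2$ on the ball, with constants free of $C_1$. Hence $f\ge-CS$ for $\|v\|\le\rho_0/C_1$. Also $f\le-AS$ for $\|v\|=\rho_0$, where $A=cC_1^2-C_1$. Let $V_0$ be the volume of the ball, and recall that $|g|\le S$. The integral over the ball is at least $V_0C_1^{-S}e^{-CS}$. If $A\ge2$, concavity bounds the integral outside it by
\[
V_0|g|\int_1^\infty x^{|g|-1}e^{-ASx}dx\le V_0e^{-AS}.
\]
A large $C_1$ gives the claim.
\end{proof}

We now integrate out the coefficients that $k$ and $t$ share. For $k\ne t$ and $\gamma\in\R^{J\cup M}$, put
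\[
F(\gamma)=\int_{\R^g}e^{\Lambda(\gamma+v)}dv,\qquad \delta_\gamma=\operatorname*{arg\,min}_{\delta\in\gamma+\R^g}D(X\delta).
\]
The point $\delta_\gamma$ does not depend on the responses.

\begin{lemma}\label{lem:curve}
For $\|\gamma\|\le R$, the point $\delta_\gamma$ is well defined and $\|\gamma\|\le\|\delta_\gamma\|\le C\|\gamma\|$. Moreover,
\[
\frac{F(\gamma)}{F(0)}\le2\exp\{\Lambda(\delta_\gamma)+CKS\sqrt{sd}\,\|\gamma\|\}\le2\exp\{CNd-cn\|\gamma\|^2\}.
\]
\end{lemma}

\begin{proof}
The case $\gamma=0$ is trivial. Otherwise, \eqref{eq:quad} gives $D(X(\gamma+v))>D(X\gamma)$ when $\|v\|$ is a large constant multiple of $\|\gamma\|$. By convexity the minimum is attained inside that sphere. It is unique, and continuous in $\gamma$, because the Hessian is positive definite there. Put $\Delta=X\delta_\gamma$, $\eta=\eta^*+\Delta$ and $\kappa=K\|\Delta\|_\infty$. The support of $\delta_\gamma$ has size at most $s+d\le2sd$, so by \eqref{eq:NS}
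\begin{equation}\label{eq:kappa}
\kappa=o(1),\qquad \kappa S\le CKS\sqrt{sd}\,\|\gamma\|\le C\sqrt{nNd}\,\|\gamma\| .
\end{equation}
The first-order condition is $X_g^\top\{b'(\eta)-\mu^*\}=0$. It yields the exact identity
\[
\Lambda(\delta_\gamma+v)=\Lambda(\delta_\gamma)+\eps^\top Xv-D_\eta(Xv),\qquad v\in\R^g .
\]
For $\|v\|\le\rho_0$ we have $D_\eta(Xv)\ge e^{-\kappa}D(Xv)\ge D(Xv)-C\kappa S$. Lemma~\ref{lem:ball} now gives $F(\gamma)\le2e^{\Lambda(\delta_\gamma)+C\kappa S}F(0)$, which is the first inequality.

For the second, use $X_t^\top\tilde\eps=0$ to write
\begin{equation}\label{eq:split}
\eps^\top\Delta=\tilde\eps^\top X\gamma_J+(X\hat u_M)^\top W\Delta+(X\hat u_g)^\top W\Delta .
\end{equation}
The first two terms are at most $C\mathcal N(\eps)\sqrt d\,\|\gamma\|$, by R2. In the third, the first-order condition lets us replace $W\Delta$ by $W\Delta-b'(\eta)+\mu^*$. The $i$-th entry of this vector is at most $C\kappa w_i|\Delta_i|$ in absolute value. Since $n\|\hat u\|^2\le CS$,
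\begin{equation}\label{eq:third}
|(X\hat u_g)^\top W\Delta|\le C\kappa\|X\hat u_g\|_W\|\Delta\|_W\le C\kappa(S+n\|\gamma\|^2).
\end{equation}
Also $D(\Delta)\ge cn\|\gamma\|^2$. By \eqref{eq:kappa}, the exponent in the first inequality is therefore at most $C\sqrt{nNd}\,\|\gamma\|-cn\|\gamma\|^2$. Young's inequality completes the proof.
\end{proof}

\begin{lemma}[Posterior odds]\label{lem:odds}
Suppose $|\lambda|=O(N)$. Every candidate model $k\ne t$ satisfies
\begin{align}
PR(k,t)&\le Ce^{\lambda(|M|-|J|)}(Cm)^{|J|}e^{C|M|\log n+C\chi1(M\ne\emptyset)}\,\frac{I(k)}{I(t)},\label{eq:PR1}\\
PR(k,t)&\le\exp\bigl\{-(\lambda-C_2N)|J|-(cn\bmin^2-\lambda-C_2N-C_2\chi)|M|\bigr\}+\varrho_k.\label{eq:PR2}
\end{align}
Here $C_2$ is a constant, and the $\varrho_k\ge0$ are deterministic with $\sum_k\varrho_k\to0$.
\end{lemma}

\begin{proof}
R3 gives $U(\beta^*)\le C$. For $v\in\R^t$ with $\|v\|\le\rho_0\le C$, it also gives
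\[
U(\beta^*+v)=U(\beta^*)+a_0(\mu^*-\xi_0)^\top Xv+a_0D(Xv)\le C.
\]
By Lemma~\ref{lem:ball}, inserting the factor $e^{-U}$ in $I(t)$ leaves at least $cI(t)$. Inserting it in $I(k)$ can only decrease that integral. Lemma~\ref{lem:Q} then gives \eqref{eq:PR1}.

In $I(k)$ write $\beta-\beta^*=\gamma+v$, with $\gamma=\gamma_J-\beta_M^*$ and $v\in\R^g$. Use Lemma~\ref{lem:loc}(a) where $\|\gamma\|>R$ and Lemma~\ref{lem:curve} elsewhere. The Gaussian integral over $\gamma_J$ is at most $1$, so
\[
I(k)\le2F(0)e^{CNd-cn\bmin^2|M|}+e^{-cnR^2}I(t).
\]
Lemma~\ref{lem:loc}(b), applied to the model $g$, gives $F(0)\le Cn^{3|M|}I(t)$. Substitution in \eqref{eq:PR1} proves \eqref{eq:PR2} with $\varrho_k=\exp\{O(mN)-cnR^2\}$. There are at most $(p+1)^m=e^{O(mN)}$ models, so $\sum_k\varrho_k\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Take $N=\lambda/(C_2+3)$. If $C_0$ is large, then $N\ge L$, and Lemma~\ref{lem:score} gives $\mathcal N(\eps)\le\sqrt{nN}$ with probability tending to one.

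If $q\ge2$, take $S=\omega s$, where $\omega\to\infty$ so slowly that $\omega\le N$ and $K^2s^3\omega^2\le nN$. If $q<2$, take $S=N$. In that case $s\le N_2=o(N)$, $\|X_t^\top\eps\|^2=O_P(nN_2)$ and $K^2sN=o(n)$. In both cases \eqref{eq:NS} holds and $P(\mathcal E)\to1$.

For large $C_0$, \eqref{eq:PR2} gives $PR(k,t)\le e^{-3Ld}+\varrho_k$ on $\mathcal E$. The sum over $k\neq t$ is at most $(1+e^{-3L})^p-1+o(1)\to0$.
\end{proof}

\subsection{Over-fitted models}

The rest of this section proves Theorem~\ref{thm:fixed}. In case (i), R1 bounds $\E e^{\theta\eps_i}$ for $\theta$ in a fixed neighborhood of $0$, so we may take $q=4$. In both cases we then have $N_1=L$ and $N_2=o(L)$. Take $N=CL$ and $S=\omega s$, where $\omega\to\infty$ so slowly that $\omega\le L$ and
\begin{equation}\label{eq:oh}
KS\sqrt{sL/n}=o(h).
\end{equation}
Since $h\le L$, condition \eqref{eq:NS} holds. Also $|\lambda|\le2L$, and $P(\mathcal E)\to1$ by Lemma~\ref{lem:score}.

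Now $\lambda$ is too small for \eqref{eq:PR2} to control added covariates. We control their total contribution by an expectation instead.

\begin{lemma}\label{lem:over}
For every fixed $A>0$,
\[
\Sigma_A:=\sum_{J\subseteq t^c,\ 1\le|J|\le m}\Bigl(\frac{Ame^{h/8}}p\Bigr)^{|J|}\frac{I(t\cup J)}{I(t)}\longrightarrow0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
For $k=t\cup J$ we have $F(0)=I(t)$. Let $\rho_J=C_3\sqrt{|J|L/n}$ with $C_3$ a large constant, so that $\rho_J\le R$. Use the first bound of Lemma~\ref{lem:curve} and \eqref{eq:oh} for $\|\gamma\|\le\rho_J$, its second bound for $\rho_J<\|\gamma\|\le R$, and Lemma~\ref{lem:loc}(a) beyond $R$. On $\mathcal E$ this gives
\begin{equation}\label{eq:over}
\frac{I(t\cup J)}{I(t)}\le3e^{-2L|J|}+2e^{o(h)|J|}\int_{\|\gamma\|\le\rho_J}e^{\Lambda(\delta_\gamma)}d\gamma .
\end{equation}
As $Ame^{h/8}\le n$, the first term contributes at most $3\{(1+e^{-L}/p)^p-1\}\to0$ to $\Sigma_A$.

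We claim that there are variables $Y_\gamma\ge0$ with $\E Y_\gamma\le e^{o(h)|J|}$ such that, with probability tending to one, $e^{\Lambda(\delta_\gamma)}\le Y_\gamma$ for all $J$ and all $\|\gamma\|\le\rho_J$. In case (i), take $Y_\gamma=e^{\Lambda(\delta_\gamma)}$. This is a likelihood ratio at a deterministic parameter, so its mean is $1$.

In case (ii), let $\tau=e^{h/4}$. Let $\eps_i'$ be $\eps_i1\{|\eps_i|\le\tau\}$ minus its mean, and put $\eps''=\eps-\eps'$. The vector $\Delta=X\delta_\gamma$ satisfies $\tau\|\Delta\|_\infty\le C\tau m\sqrt{L/n}\to0$. Since $\operatorname{Var}(\eps_i')\le w_i$, \eqref{eq:quad} gives
\[
\log\E e^{\Delta^\top\eps'}\le(\tfrac12+o(1))\|\Delta\|_W^2\le D(\Delta)+o(L)|J| .
\]
The variances of the $\eps_i''$ are at most $B\tau^{2-q}\to0$. By Lemma~\ref{lem:score}, $\mathcal N(\eps'')=o_P(\sqrt{nL})$ and $\|X_t^\top\eps''\|^2=o_P(nS)$. Apply \eqref{eq:split} and \eqref{eq:third} to $\eps''$, and use \eqref{eq:kappa} and \eqref{eq:oh}. For some deterministic $\epsilon_n\to0$, we obtain $\Delta^\top\eps''\le\epsilon_nL|J|$ for all $J$ and $\gamma$, with probability tending to one. Since $L=O(h)$, the claim holds with $Y_\gamma=\exp\{\Delta^\top\eps'-D(\Delta)+\epsilon_nL|J|\}$.

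The ball of radius $\rho_J$ in $\R^J$ has volume at most $(C\sqrt{L/n})^{|J|}$, and $m\sqrt{L/n}=e^{-h/2}$. Replace $e^{\Lambda(\delta_\gamma)}$ by $Y_\gamma$ in the second term of \eqref{eq:over}. Its contribution to $\Sigma_A$ then has expectation at most
\[
2\sum_{J\ne\emptyset}(e^{-h/4}/p)^{|J|}\le2\{\exp(e^{-h/4})-1\}\to0 .
\]
Markov's inequality completes the proof.
\end{proof}

By \eqref{eq:PR1} and Lemma~\ref{lem:loc}(b), there are constants $A$ and $C_4$ such that, on $\mathcal E$, every candidate $k\ne t$ satisfies
\begin{equation}\label{eq:PR3}
PR(k,t)\le Ce^{C_4(L+\chi)|M|}\Bigl(\frac{Am}p\Bigr)^{|J|}\frac{I(t\cup J)}{I(t)} .
\end{equation}
In particular, $\sum_{\mathcal M_1}PR(k,t)\le C\Sigma_A$ on $\mathcal E$, and this tends to $0$ in probability.

\subsection{Large models}

Choose $C_*=8(C_4+3)$. Every $k\in\mathcal M_2$ has $J\neq\emptyset$ and
\[
e^{C_4(L+\chi)|M|}\le e^{-3L|M|}e^{h|J|/8}.
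\]
Summing \eqref{eq:PR3} first over $M$ and then over $J$ gives, on $\mathcal E$,
\[
\sum_{\mathcal M_2}PR(k,t)\le C(1+e^{-3L})^s\,\Sigma_A .
\]
This also tends to $0$ in probability.

\subsection{Under-fitted models}

Let $m_*=\min\{m,(L+\chi)/h\}$. Every $k\in\mathcal M_3$ has $|M|\ge1$ and $|J|\le C_*m_*|M|$. Also $L+\chi\le2Lm_*$, because $h\le L$ and $\chi\le mL$. By \eqref{eq:PR2}, on $\mathcal E$,
\[
PR(k,t)\le\exp\{-3Ld+(CLm_*-cn\bmin^2)|M|\}+\varrho_k .
\]
Under \eqref{eq:bm1} with $C_0$ large, this is at most $e^{-3Ld}+\varrho_k$. The sum of these bounds tends to $0$, which completes the proof of Theorem~\ref{thm:fixed}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Preliminaries.}
For $b(u)=u^2/2$ and $\xi_0=0$, Gaussian integration gives
\begin{equation}\label{eq:gauss}
\log PR(k,t)=-(|k|-s)\Bigl\{\lambda+\frac12\log\Bigl(1+\frac1{a_0}\Bigr)\Bigr\}+\frac{\RSS(t)-\RSS(k)}{2(1+a_0)},
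\end{equation}
where $\RSS(k)=\min_{\beta\in\R^k}\|y-X\beta\|^2$.

We also use the restricted isometry property of random sign matrices \citep[Lemma~5.1, with a union bound over supports]{BDDW}. If $mL=o(n)$, there is $Z\in\{\pm1\}^{n\times p}$ such that
\begin{equation}\label{eq:rip}
\bigl|\|Z\delta\|^2/n-\|\delta\|^2\bigr|\le\epsilon\|\delta\|^2,\qquad\epsilon=C\sqrt{mL/n},
\end{equation}
for all $\delta$ with at most $3m$ nonzero entries.

\subsection{The factor $m$}

Here $L=\log p$ and $\epsilon=o(1/m)$. Set
\[
X_1=Z_1,\qquad X_j=Z_j+\frac{Z_1}{5\sqrt m}\quad(j\ge2),\qquad t=\{1\},\qquad\beta_1^*=\frac15\sqrt{\frac{2mL}n},
\]
and let the errors be standard Gaussian. For sparse $\delta$ we have $X\delta=Z\delta'$ with $\|\delta'-\delta\|\le(\sqrt2/5)\|\delta\|$. So R2 holds, and the ratio of the extreme sparse eigenvalues is below $4$. Conditions R1 and R3 are immediate.

The variables $G_j=Z_j^\top\eps/\sqrt n$ are standard normal, with correlations at most $\epsilon$. By the inequality of \citet{Sle}, their maximum over any set is stochastically at least $\sqrt{1-\epsilon}\max_jG_j'+\sqrt\epsilon\,G_0'$, where the $G_j'$ are independent standard normal. Split $\{2,\dots,p\}$ into $m$ blocks of size at least $p/(2m)$. We have
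\[
P\bigl(G_j'>\sqrt{2L-8\log n}\bigr)\ge\frac{cn^4}{p\sqrt L},\qquad P\bigl(G_0'<-2\sqrt{\log n}\bigr)\le n^{-2}.
\]
With probability at least $1-m(e^{-n}+n^{-2})$, every block therefore contains an index $j$ with
\[
G_j\ge\sqrt{(1-\epsilon)(2L-8\log n)}-2\sqrt{\epsilon\log n}=\sqrt{2L}\,\{1-o(1/m)\}.
\]
Let $k$ contain one such index from each block, and put $v=\sqrt{2L/n}\sum_{j\in k}Z_j$. By the choice of $\beta_1^*$, we have $\sqrt{2L/n}\sum_{j\in k}X_j=X\beta^*+v$. Hence $\RSS(k)\le\|\eps-v\|^2$, while $\RSS(t)=\|\eps\|^2-G_1^2$. Using \eqref{eq:rip},
\[
\RSS(t)-\RSS(k)\ge2\eps^\top v-\|v\|^2-G_1^2\ge2mL-o_P(L).
\]
Since $a_0m\to0$, formula \eqref{eq:gauss} gives
\[
\log PR(k,t)\ge-(m-1)L-Cm\log n+mL-o_P(L)=L-o_P(L).
\]
This proves (a).

\subsection{The term $N_2$}

Let $d=4^a$ be the largest power of four below $s$, so that $s/4\le d<s$. Let $l=\lfloor n/(4d)\rfloor$, so that $n/8\le ld\le n/4$. Let $H_1$ be the $a$-th Kronecker power of the Sylvester--Hadamard matrix of order four, and let $H_2$ be that of $\mathbf 1\mathbf 1^\top-2I_4$. Both are Hadamard matrices. The matrix $O=H_1^\top/\sqrt d$ is orthogonal, and $H_2O$ has entries $\pm1$. The latter fact is checked directly for $d=4$ and is preserved by Kronecker powers.

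Form the first $2d$ columns $[X_{(1)}\ X_{(2)}]$ by stacking $l$ copies of $[H_1\ \ 0]$, then $l$ copies of $[H_2\ \ H_2O]$, then zero rows. Their Gram matrix is
\[
ld\begin{pmatrix}2I&O\\O^\top&I\end{pmatrix},
\]
with eigenvalues $ld(3\pm\sqrt5)/2$. Let the remaining columns $X_{(3)}$ vanish on the first $2ld$ rows and form a matrix as in \eqref{eq:rip} on the other rows. Then R2 holds. Let $t$ consist of $X_{(1)}$ and $s-d\ge1$ columns of $X_{(3)}$.

The residual of $X_{(2)}$ after regression on $X_t$ is $X_{(2)}-X_{(1)}O/2$. Its columns have squared norm $ld/2$, and its first $ld$ rows are copies of $-\sqrt d\,I/2$.

Put $\tau=\sqrt{8A}\,n^{1/q}$. Let each error equal $\tau$ or $-\tau$ with probability $\tau^{-q}/2$ each, and $0$ otherwise. With probability
\[
ld\,\tau^{-q}(1-\tau^{-q})^{n-1}\ge c(A,q),
\]
exactly one error is nonzero and it lies in the first $ld$ rows. On this event, adding the corresponding column of $X_{(2)}$ to $t$ lowers the residual sum of squares by
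\[
\frac{d\tau^2/4}{ld/2}=\frac{\tau^2}{2l}\ge\frac{s\tau^2}{2n}=4AN_2 .
\]
In the second case of (b), \eqref{eq:gauss} shows that the enlarged model has $PR\ge1$.

In the first case, also delete from $t$ one column of $X_{(3)}$. This affects only the last $n-2ld$ rows, which are free of noise. It therefore raises the residual sum of squares by at most $n\|\beta^*\|_\infty^2\le AN_2$. The resulting model has size $s$ and fits better than $t$, so $PR\ge1$ for all $\alpha$ and $a_0$. This proves (b).

\subsection{The term $N_1$}

We use standard testing arguments; compare \citet{DLLO} and \citet{SZF}. Take $X=Z$. Draw $j$ uniformly from $\{s,\dots,p\}$, let $t=\{1,\dots,s-1,j\}$, and give every active coefficient the same value $\beta$.

If $q\ge2$, use standard Gaussian errors and $n\beta^2=L/10$. The pairwise Kullback--Leibler divergences are at most $L/5$. By Fano's inequality, the average probability of identifying $j$ is at most $(L/5+\log2)/\log(p-s+1)<1/2$.

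If $q<2$, let $\iota_i$ be independent Bernoulli variables with mean $\pi=L/(8n)$. Put $\beta=\pi^{1-1/q}$ and $\eps_i=Z_{ij}\pi^{-1/q}(\iota_i-\pi)$. Then $\E|\eps_i|^q\le2$, $n\beta^2\ge N_1/8$, and
\[
y_i=\beta\sum_{j'<s}Z_{ij'}+\pi^{-1/q}\iota_iZ_{ij}.
\]
By Markov's inequality, $\sum_i\iota_i\le L/2$ with probability at least $3/4$. Given such a vector $\iota$, the data take at most $2^{L/2}\le\sqrt p$ values as $j$ varies. The average probability of identifying $j$ is thus at most $1/4+\sqrt p/(p-s+1)<1/2$. This proves (c).

\subsection{The term $\chi$}

Let $X$ be the Sylvester--Hadamard matrix of order $n$, and let $t=\{1,\dots,s\}$. Then $X_t$ consists of $n/s$ copies of the Sylvester--Hadamard matrix $H_0$ of order $s$, and the first covariate is an intercept. Let every active coefficient equal $\sqrt{c_0s\log n/n}$, with $c_0\le1$. Then $\|\eta^*\|_\infty\to0$, and R1--R3 hold with $K=1$ and $q=4$. We show that the posterior prefers $k=t\setminus\{1\}$.

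Under the prior on $\R^t$, the coordinates of $\vartheta=H_0\beta$ are independent, with density proportional to
\[
f(x)=\exp\{-a(e^x-1-x)\},\qquad a=a_0n/s\le Bn^{-\nu}.
\]
Restricting the integral to $x<0$ shows that $\int f\ge1/a$. The ratio $Q(k)/Q(t)$ is the prior density at $0$ of $\beta_1=s^{-1}\sum_j\vartheta_j$. Thus, with $\vartheta_s=-\sum_{j<s}\vartheta_j$,
\[
\frac{Q(k)}{Q(t)}\le s\,a^s\int\prod_{j=1}^sf(\vartheta_j)\,d\vartheta_1\cdots d\vartheta_{s-1}.
\]
Because $\sum_j\vartheta_j=0$, the product is unchanged if $f(x)$ is replaced by $\exp(a+x/2-ae^x)$. The integral and the supremum of this function are both at most $Ca^{-1/2}$. Hence
\[
Q(k)/Q(t)\le s(Ca^{1/2})^s\le n^{-\nu s/3}.
\]

Apply Section~\ref{app:lik} with $N=CL$ and $S=s\sqrt{\log n}$. Then \eqref{eq:NS} holds and $P(\mathcal E)\to1$. Let $V_j$ be the volume of a $j$-dimensional ball of radius $\rho_0$, so that $V_s\le2\rho_0V_{s-1}\le V_{s-1}$. On $\mathcal E$, Lemma~\ref{lem:ball} gives $I(t)\le2V_se^{CS}$. On the ball of radius $\rho_0$ around $\beta_k^*$ in $\R^k$, we have $\|X\beta\|_\infty\le1$, so $U\le C$. By \eqref{eq:quad}, we also have $\Lambda(\beta-\beta^*)\ge-CS-Cn\beta_1^{*2}$ there. Since $\lambda\ge0$,
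\[
\log PR(k,t)\ge(\nu/3-Cc_0)\,s\log n-Cs\sqrt{\log n}.
\]
The constant $C$ does not depend on $c_0$, so the right side tends to infinity for small $c_0$. This proves (d). \qed

\end{document}
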